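# Continuous-time persuasion by filtering with a dynamic device: the ergodic game for a stable linear state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aïd, Bonesini, Callegaro and Campi solved an ergodic persuasion game in which a Sender fixes, once and for all, the device through which a linear-quadratic Receiver observes the state he controls. They left open the game in which the device changes over time. We solve it for a Sender who commits to a rule based on past messages and observes neither the state nor the actions. We assume that the uncontrolled state is stable, no control is redundant, the device can be switched off, no direction of the state is hidden from all devices, and the Sender's running cost has a gradient of at most linear growth. A verification theorem shows that every feasible long-run outcome costing the Receiver no more than silence is produced by a best response to some rule. The Sender's value is therefore that of a joint control problem with one participation constraint. It does not depend on how the Receiver breaks ties, and it is attained when he breaks them in her favour. For a quadratic Sender, it is the value of an explicit finite-dimensional convex program. We also treat a mean field of Receivers. In the smart meter model, a dynamic device moves average consumption, which no constant device does.

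## 1 Introduction

A supplier who installs a meter, or a regulator who runs a reporting system, decides how much others learn. She also decides whether they will go on learning. If the information is useful to them, the promise of continued service can influence their conduct much as a payment would. The difficulty is that she may see nothing of their conduct except the noisy readings of her own device.

Aïd, Bonesini, Callegaro and Campi (2025), henceforth ABCC, cast Bayesian persuasion (Kamenica and Gentzkow, 2011) as a filtering problem. A Sender (she) chooses a constant matrix $b$. A forward-looking Receiver (he) controls a linear diffusion $X$, and observes only $bX$ in white noise. Their verification theorem gives his optimal feedback and reduces her problem to a static one. They identify the Leader-Follower game in which $b$ varies over time as open, even in the linear-quadratic Gaussian case.

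Their theorem requires the volatility of the filter to be deterministic and to converge in time average. When $b$ reacts to past messages, this volatility is random and need not converge. It also depends on the Receiver's actions, so the separation principle no longer determines his response.

In this paper we solve the dynamic game, for a stable state and under the rank and growth conditions of Assumption 3.1. Let $J^R$ and $J^S$ be the long-run costs of the two players, and let $J_0$ be the Receiver's cost without information. The Sender's value is
$$
V=\min\{J^S:\ J^R\le J_0\},
$$
where the minimum is taken jointly over the device and the control. She does as well as if she could dictate the Receiver's actions, subject only to his participation.

The result has three parts. First, Theorem 3.5 is a verification theorem with endogenous information. For each feasible outcome with $J^R\le J_0$, it constructs a rule and an exact best response producing that outcome. The main step is a statistic, linear in the messages, that bounds the Receiver's unobserved cost from below. Second, Theorem 3.9 derives the formula above for both optimistic and pessimistic tie-breaking. The Sender's cost need not be quadratic or convex. Third, when her cost is quadratic, Theorem 3.11 computes $V$ by a convex program, for general sets of devices and device costs.

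The smart meter application of ABCC shows what changes. A constant meter leaves mean consumption unchanged, and at best multiplies its variance by a factor approaching $\kappa/\beta<1$. A dynamic meter moves the mean, and the limiting factor becomes $(\kappa/\beta)^2$.

Commitment and the undiscounted criterion are essential to our proofs. ABCC's results for constant devices also cover some unstable states and do not need our rank conditions, and their verification theorem allows nonlinear drifts. We do not treat those cases.

**Literature review.** Continuous-time persuasion of a myopic Receiver is studied by Ely (2017) and Escudé and Sinander (2023). The closest work to ours is Ball (2023), in which the Sender gains leverage by threatening to conceal an evolving state. Information also rewards obedience in Zhao et al. (2024) and Li and Lin (2026). We borrow this idea. In those papers the Sender observes the Receiver's actions. Here the actions are hidden, they drive the state, and one device must both inform and monitor.

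Statistical review of a patient agent is due to Rubinstein and Yaari (1983) and Radner (1985). Solving a closed-loop Stackelberg game by enforcing the solution of a joint problem goes back to Başar and Selbuz (1979). In recent stochastic Stackelberg games, such as Li et al. (2022) and Hernández et al. (2024), the leader acts on the state dynamics. Knochenhauer et al. (2024) and Gu and Zhang (2026) study the control of information by a single decision maker.

Semidefinite programs appear in discrete-time Gaussian persuasion in Sayin et al. (2019). Our convex program uses two ideas of Le Ny et al. (2008): Jensen's inequality for the inverse error covariance, and fast periodic switching between sensors.

**Paper's roadmap.** Section 2 describes the application. Section 3 sets up and solves the game. Section 4 returns to the application, and Section 5 concludes. Two technical lemmas are proved in the Appendix.

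**Notation.** We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $\mathbf 1$ for the identity, and $\preceq$ for the order on symmetric matrices. For a process $Z$, we set $\langle Z\rangle_T=\frac1T\mathbb E\int_0^TZ_t\,dt$.

## 2 Application: the informative value of smart meters

In the model of ABCC, a consumer with habit level $x^{\rm h}$ controls his consumption $X$ and reads a meter $M$:
$$
dX_t=-\kappa(X_t-x^{\rm h})\,dt+v_t\,dt+dW_t,\qquad dM_t=b_tX_t\,dt+dW'_t .
$$
The running costs of the consumer and the producer are
$$
f(x,v)=u_0(x-x^{\rm h})^2+\frac{v^2}{2\gamma}+(p_0+p_1x)x,\qquad g(x)=(g_0-p_0)x+(g_1-p_1)x^2,
$$
with all parameters positive. The producer also pays $h(b_t)$ per unit of time for the precision $b_t\ge0$. For constant $b$, this is the criterion of ABCC. We let the producer announce how the precision will depend on past readings. The solution is given in Section 4.

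## 3 Linear-quadratic ergodic persuasion game with a dynamic device

The state $X\in\mathbb R^n$ and the message $M\in\mathbb R^d$ follow
$$
dX_t=(AX_t+Bv_t+c)\,dt+dW_t,\qquad dM_t=b_tX_t\,dt+dW'_t,\tag{3.1}
$$
with $X_0=x_0$ and $M_0=0$. The Receiver chooses $v_t\in\mathbb R^r$. The Sender chooses $b_t$ in a Borel set $\mathcal B\subset\mathbb R^{d\times n}$. They minimise, respectively,
$$
J^R=\limsup_{T\to\infty}\langle f(X,v)\rangle_T,\qquad J^S=\limsup_{T\to\infty}\langle g(X,v)+h(b)\rangle_T,
$$
where $f(x,v)=x^\top F_2x+F_1^\top x+F_0+v^\top C_2v+C_1^\top v$. We write $z=(x,v)$. The following assumption is in force throughout.

**Assumption 3.1.**

1. $A$ is Hurwitz, $B$ has full column rank, $F_2\succeq0$ and $C_2\succ0$.
2. $0\in\mathcal B$ and $\bigcap_{b\in\mathcal B}\ker b=\{0\}$.
3. $h\ge0$ is Borel and bounded on bounded sets, and
$$
|g(z)-g(z')|\le C(1+|z|+|z'|)\,|z-z'|.\tag{3.2}
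$$

The set $\mathcal B$ may be finite, and $d$ may be smaller than $n$. By item 2, we can fix $b^1,\dots,b^m\in\mathcal B$ with
$$
\Sigma:=\frac1m\sum_{i=1}^m (b^i)^\top b^i\succ0 .
$$

**Definition 3.2.** A *play* is a weak solution of (3.1) on a filtered space carrying independent Brownian motions $W,W'$ and a uniform random variable $\xi$ known at time $0$, such that:

- $b$ and $v$ are progressively measurable for the augmented filtration $\mathbb F$ generated by $\xi$ and $M$;
- on each $[0,T]$, $b$ is bounded by a constant and $\mathbb E\int_0^T|v_t|^2dt<\infty$;
- $\mathbb E|X_T|^2=o(T)$.

A *rule* is a non-anticipative Borel map $\pi_t(\xi,M)\in\mathcal B$, bounded on each $[0,T]$. A *response* to $\pi$ is a play with $b_t=\pi_t(\xi,M)$. The set $\mathrm{BR}_\varepsilon(\pi)$ consists of the responses whose cost $J^R$ is within $\varepsilon$ of the infimum over all responses.

The variable $\xi$ is a public randomisation. The growth condition is the admissibility condition of ABCC.

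Let $\bar P$ solve $A\bar P+\bar PA^\top+\mathbf 1=0$. Let $(\bar x,\bar v)$ be the unique minimiser of $f$ on $\{Ax+Bv+c=0\}$, and set
$$
J_0=f(\bar x,\bar v)+\operatorname{Tr}(F_2\bar P).
$$
By Girsanov's theorem, every rule has a response with $v\equiv\bar v$. Its cost is $J_0$. Hence
$$
J^R\le J_0+\varepsilon\quad\text{on }\mathrm{BR}_\varepsilon(\pi).\tag{3.3}
$$
The Sender's optimistic and pessimistic values are
$$
V^-=\inf_\pi\lim_{\varepsilon\downarrow0}\inf_{\mathrm{BR}_\varepsilon(\pi)}J^S,\qquad
V^+=\inf_\pi\lim_{\varepsilon\downarrow0}\sup_{\mathrm{BR}_\varepsilon(\pi)}J^S .
$$
We compare them with $V=\inf\{J^S:\text{ plays with }J^R\le J_0\}$.

### 3.1 The Receiver's problem

#### 3.1.1 Filtering and problem reformulation

Translate $(\bar x,\bar v)$ to the origin, so that $c=0$. We keep $\mathbb F$ and write $M$ again for $M-\int b_t\bar x\,dt$. The rules constructed below determine $b$ interval by interval, so they can compute the new message from the old one.

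The first-order condition at the origin gives a vector $\varpi$ with
$$
f(z)=f(0)+\varpi^\top(Ax+Bv)+x^\top F_2x+v^\top C_2v .
$$
Let $A^\top H_0+H_0A=-\mathbf 1$. For small $\delta_0>0$, the form
$$
q(z)=z^\top Qz:=x^\top F_2x+v^\top C_2v-2\delta_0\,x^\top H_0(Ax+Bv)
$$
is positive definite. By Itô's formula and the growth condition, $\langle f-q\rangle_T\to f(0)-\delta_0\operatorname{Tr}H_0$ in every play. We therefore replace $f$ by $q$, which shifts $J^R$ and $J_0$ by the same constant. Now $J_0=\operatorname{Tr}(F\bar P)$, where $F$ is the upper left block of $Q$.

We apply the conditionally Gaussian filtering theorem (Liptser and Shiryaev, 2001, Theorems 12.6 and 12.7), given $\xi$, to the uncontrolled part of $X$. It shows that in every play the law of $X_t$ given $\mathcal F_t$ is $\mathcal N(\hat X_t,P_t)$, where
$$
d\hat X_t=(A\hat X_t+Bv_t)\,dt+P_tb_t^\top dI_t,\qquad \hat X_0=x_0,\tag{3.4}
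$$
$$
\dot P_t=AP_t+P_tA^\top+\mathbf 1-P_tb_t^\top b_tP_t,\qquad P_0=0,\tag{3.5}
$$
and the innovation $dI_t=dM_t-b_t\hat X_tdt$ is an $\mathbb F$-Brownian motion. We put $\hat z=(\hat X,v)$.

If $b^\top b\equiv S$, then $P_t$ converges to the positive definite solution $P_S$ of $AP+PA^\top+\mathbf 1=PSP$ (Wonham, 1968). If $S\succ0$, the Lyapunov equation for $\bar P-P_S$ gives $P_S\prec\bar P$.

**Lemma 3.3.** *Let $b$ be a locally bounded measurable path. Let $P$ and $P'$ solve the equation in (3.5), with $0\preceq P_0\preceq\bar P$ and $P'_0=0$. There is a constant $K_0$, depending on $b$ only through a bound for $|b|$ on $[0,1]$, such that:*

*(a) $0\prec P'_t\preceq P_t\preceq\bar P$ for $t>0$, and $|(P'_1)^{-1}|\le K_0$;*

*(b) $\int_0^\infty\big(|P_t-P'_t|+|(P_t-P'_t)b_t^\top|^2\big)\,dt\le K_0$.*

*(c) Moreover, suppose that $b$ cycles with period $\Delta$ through finitely many fixed devices in fixed proportions, and that $b^\top b$ has mean $S$. Then $\limsup_T\langle|P-P_S|\rangle_T\to0$ as $\Delta\to0$.*

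The proof is in Appendix A.1.

Standard regulator theory gives a symmetric $G$ and a gain $K^*$, with $A+BK^*$ Hurwitz, such that
$$
q(x,v)+2x^\top G(Ax+Bv)=|C_2^{1/2}(v-K^*x)|^2 .
$$
Put $\Lambda=K^{*\top}C_2K^*$. Itô's formula and conditioning give, in every play,
$$
J^R=\operatorname{Tr}G+\limsup_{T\to\infty}\big\langle|C_2^{1/2}(v-K^*\hat X)|^2+\operatorname{Tr}(\Lambda P)\big\rangle_T .\tag{3.6}
$$
Taking $b=0$ and $v=0$ shows that $J_0=\operatorname{Tr}G+\operatorname{Tr}(\Lambda\bar P)$.

**Proposition 3.4.** *If a rule depends only on $(t,\xi)$, then $v=K^*\hat X$ is a best response.*

*Proof.* Given $\xi$, the closed-loop system is linear with deterministic coefficients, so it has a solution. Its second moments are bounded, because $A+BK^*$ is Hurwitz and $\mathbb E|X_t-\hat X_t|^2\le\operatorname{Tr}\bar P$. The law of $P$ is the same in all responses, so (3.6) proves optimality. ∎

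The feedback of ABCC thus remains optimal under time-varying and Markov-switching devices, with no convergence assumption. We turn to rules that read the messages.

#### 3.1.2 A verification theorem with endogenous information

Let $\varphi(z)$ be any finite, possibly empty, vector of statistics satisfying (3.2). Set
$$
\Phi(z,b)=\big(q(z),\ g(z)+h(b),\ \varphi(z)\big).
$$
The set $\mathcal K$ of *feasible outcomes* is the closure of the set of finite limit points of $\langle\Phi\rangle_T$ as $T\to\infty$, over all plays.

**Theorem 3.5 (Verification theorem).** *Under Assumption 3.1, let $\omega\in\mathcal K$ satisfy $\omega_1\le J_0$. There is a rule $\pi$ such that:*

1. *Every response has $J^R\ge\omega_1$.*
2. *Some response has $\langle\Phi\rangle_T\to\omega$. It is therefore a best response.*
3. *If $\omega_1<J_0$, there is a constant $C$ such that, for $0\le\varepsilon\le1$, every response in $\mathrm{BR}_\varepsilon(\pi)$ satisfies*
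$$
\limsup_{T\to\infty}|\langle\Phi\rangle_T-\omega|\le C\sqrt\varepsilon .
$$

By (3.3), the condition $\omega_1\le J_0$ is also necessary.

The rule repeats a finite piece of play and tests whether it is being followed. To describe it, let
$$
\bar\Phi(z,P,b)=\mathbb E\,\Phi\big((x+P^{1/2}\zeta,v),b\big),\qquad \zeta\sim\mathcal N(0,\mathbf 1).
$$
Then $\mathbb E[\Phi(z_t,b_t)\mid\mathcal F_t]=\bar\Phi(\hat z_t,P_t,b_t)$, and the first coordinate of $\bar\Phi$ is $q(z)+\operatorname{Tr}(FP)$. The matrix square root is $\frac12$-Hölder. So, for $0\preceq P,P'\preceq\bar P$,
$$
|\bar\Phi(z,P,b)-\bar\Phi(z',P',b)|\le C(1+|z|+|z'|)\big(|z-z'|+|P-P'|^{1/2}\big).\tag{3.7}
$$

A *pattern* of length $\ell$ is a Borel map whose input is a number in $[0,1]$ and a continuous $\mathbb R^d$-valued path on $[0,\ell]$. Its output is a device path $b$ in $\mathcal B$ and a target path $\theta=(y,\nu)$ in $\mathbb R^{n+r}$, where $\nu$ is the recommended control. We require two properties.

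- On each interval of a fixed finite partition of $[0,\ell]$, $b$ is constant, and $(b,\theta)$ depends on the input path only up to the left endpoint.
- The device takes values in a fixed finite set. The target is $C^2$ and vanishes near $0$ and $\ell$, and $\theta,\dot\theta,\ddot\theta$ are bounded uniformly in the input.

Given a pattern, let $P'$ solve (3.5) from $0$. Write $Q\theta=(\alpha,\alpha')\in\mathbb R^n\times\mathbb R^r$, and define
$$
s=\bar\Phi(\theta,P',b),\qquad p=B(B^\top B)^{-1}\alpha',\qquad \psi=\alpha-\dot p-A^\top p .
$$
Thus $s$ is the nominal cost rate, and $B^\top p=\alpha'$.

**Lemma 3.6.** *Let $\omega\in\mathcal K$ and $0<\delta<1$. There are a pattern and a deterministic step function $a:[0,\ell]\to\mathbb R^{n\times d}$ with the following properties. Here $P$ is any solution of the equation in (3.5) with the pattern's device and $0\preceq P_0\preceq\bar P$.*

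*(a) For every input, with $R_t=\int_0^t(a_ub_u-\mathbf 1)\,du$,*
$$
\int_0^\ell|P-P'|\,dt\le\delta\ell,\qquad |R_t|\big(|\psi_t|+|\dot\psi_t|\big)\le\delta .
$$

*(b) Let the input be $(U,I)$, where $I$ is a Brownian motion in some filtration and $U$ is uniform. Let $\hat X$ solve the equation in (3.4) with $v=\nu$. Suppose that $U$, $P_0$ and $\hat X_0\in L^2$ are known at time $0$. Then*
$$
\Big|\mathbb E\int_0^\ell s\,dt-\omega\ell\Big|\le\delta\ell,\qquad
\mathbb E\int_0^\ell|\hat X-y|^2dt\le\delta\ell+C\,\mathbb E|\hat X_0|^2,\qquad
\mathbb E|\hat X_\ell|^2\le\delta\ell+\tfrac12\mathbb E|\hat X_0|^2,
$$
*where $C$ depends only on $A$.*

The proof is in Appendix A.2.

#### 3.1.3 Solving the Receiver's problem

**The Sender's filter.** From time $0$, the Sender runs the filter that is correct if her recommendations are followed:
$$
dY_t=(AY_t+B\nu_t)\,dt+P_tb_t^\top d\tilde I_t,\qquad d\tilde I_t=dM_t-b_tY_t\,dt,\qquad Y_0=x_0 .
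$$
The Receiver is *obedient* if $v=\nu$ at all times. In that case $Y=\hat X$ and $\tilde I=I$.

**One epoch.** Fix $0<\eta<1$ and take the pattern of Lemma 3.6 with $\delta=\eta^4$. An epoch consists of $N$ blocks of length $\ell$. Put $L=N\ell$, and measure time from the start of the epoch.

In each block, the Sender runs the pattern afresh. Its input is a new independent uniform variable extracted from $\xi$, together with the increments of $\tilde I$ since the start of the block. At the end of block $k$, she checks that
$$
\Big|\int_0^{k\ell}(s_t-\omega)\,dt\Big|\le\eta L,\tag{T1}
$$
$$
\Big|\int_0^{k\ell}\psi_t^\top a_t\,dM_t-\int_0^{k\ell}q(\theta_t)\,dt\Big|\le\eta L.\tag{T2}
$$
At the first failure, she sets $b=0$ and $\theta=0$ for the rest of the epoch.

All integrands against $M$ have finite variation, so the construction is pathwise. The Receiver can compute $\nu$ from $(\xi,M)$, so no further communication is needed.

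Let $\sigma$ be the time of the first failure and $\tau=\sigma-\ell$. If there is no failure, let $\sigma=\tau=L$. Define the Receiver's cost, the expected time off, and the distance from the target:
$$
\mathcal J=\mathbb E\int_0^Lq(z_t)\,dt,\qquad \mathcal O=\mathbb E(L-\sigma),\qquad \mathcal D=\mathbb E\int_0^Lq(\hat z_t-\theta_t)\,dt .
$$

**Lemma 3.7.** *There is a constant $C$, depending only on the model, $\varphi$ and $\omega$, with the following property. If $N$ is large enough given the pattern, every response satisfies*
$$
\mathcal J\ge\omega_1L+(J_0-\omega_1)\mathcal O+\tfrac12\mathcal D-C\eta(L+\mathcal J),\tag{3.8}
$$
$$
\Big|\mathbb E\int_0^L\Phi\,dt-\omega L\Big|\le C\big(\mathcal O+\mathcal D+\sqrt{L\mathcal D}+\eta L\big).\tag{3.9}
$$
*If the Receiver is obedient and $\mathbb E|X|^2\le\eta^4L$ at the start of the epoch, then $\mathcal D\le C\eta^4L$ and $\mathcal O\le C\eta L$.*

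*Proof.* Constants denoted $C_\eta$ may depend on the pattern, but not on $N$ or on the response.

*Step 1: what (T2) measures.* For $t\le\sigma$, let
$$
e_t=\int_0^t\psi^\top a\,dM-\int_0^t\theta^\top Q\hat z\,du .
$$
By (3.4) and the definitions of $p$ and $\psi$,
$$
\theta^\top Q\hat z\,dt=\psi^\top\hat X\,dt+d(p^\top\hat X)-p^\top Pb^\top dI .
$$
Since $ab=\mathbf 1+\dot R$, we also have
$$
\psi^\top a\,dM=\psi^\top\hat X\,dt+\psi^\top\dot R\hat X\,dt+\psi^\top a\,dI .
$$
Subtracting, and integrating the term in $\dot R$ by parts, gives
$$
de=d\big[(\psi^\top R-p^\top)\hat X\big]-\big[\dot\psi^\top R\hat X+\psi^\top R(A\hat X+Bv)\big]dt+\big[\psi^\top a+(p^\top-\psi^\top R)Pb^\top\big]dI .
$$
The first bracket vanishes at both ends of each block. The second is at most $C\eta^4|\hat z|$ in absolute value, by Lemma 3.6(a). The third is bounded by $C_\eta$. Let $\mathcal E=\max_{k\ell\le\sigma}|e_{k\ell}|$. As $\sigma$ is a stopping time, Doob's inequality gives, for large $N$,
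$$
\mathbb E\mathcal E\le C\eta^4\,\mathbb E\int_0^L|\hat z|\,dt+C_\eta\sqrt L\le C\eta^4(L+\mathcal J).\tag{3.10}
$$

*Step 2: proof of (3.8).* Let $\varrho=q(\hat z)+\operatorname{Tr}(FP)$, so that $\mathcal J=\mathbb E\int_0^L\varrho\,dt$. Let $s^1$ be the first coordinate of $s$. Before $\sigma$, expand $q$ around $\theta$ and use $P\succeq P'$:
$$
\varrho\ge s^1+2\big(\theta^\top Q\hat z-q(\theta)\big)+q(\hat z-\theta).
$$
Both tests hold at $\tau$. Hence, pathwise,
$$
\int_0^\tau\varrho\,dt\ge\omega_1\tau-3\eta L-2\mathcal E+\int_0^\tau q(\hat z-\theta)\,dt .
$$
On $[\tau,\sigma]$, we have $\varrho\ge\frac12q(\hat z-\theta)-q(\theta)$ and $\int_\tau^\sigma q(\theta)\,dt\le C_\eta$. After $\sigma$, the target is zero and $P$ converges exponentially to $\bar P$. Therefore
$$
\int_\sigma^L\varrho\,dt\ge J_0(L-\sigma)-C+\int_\sigma^Lq(\hat z-\theta)\,dt .
$$
Adding the three bounds and using (3.10) proves (3.8) for large $N$.

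*Step 3: proof of (3.9).* By (T1), $\int_0^\tau q(\theta)\,dt\le\int_0^\tau s^1dt\le(\omega_1+1)L$. By (3.7), Lemma 3.6(a) and the Cauchy-Schwarz inequality,
$$
\mathbb E\int_0^\tau|\bar\Phi(\hat z,P,b)-s|\,dt\le C\sqrt{(L+\mathcal D)(\mathcal D+\eta^4L)} .
$$
Moreover $|\int_0^\tau(s-\omega)\,dt|\le\eta L$. On $[\tau,L]$,
$$
|\bar\Phi(\hat z,P,b)-\omega|\le C\big(1+q(\hat z-\theta)\big)+C_\eta 1_{\{t<\sigma\}} .
$$
Since $\sigma-\tau\le\ell$, these bounds give (3.9) for large $N$.

*Step 4: obedience.* Now $\tilde I=I$. Mark with $\circ$ the processes obtained by running all $N$ blocks on the increments of $I$, ignoring the tests. They agree with the actual processes up to $\sigma$. Iterating Lemma 3.6(b) gives
$$
\sum_{k=0}^N\mathbb E|\hat X^\circ_{k\ell}|^2\le4\eta^4L,\qquad \mathbb E\int_0^L|\hat X^\circ-y^\circ|^2dt\le C\eta^4L .
$$
After $\sigma$, we have $v=0$ and $d\hat X=A\hat X\,dt$. This period contributes at most $C\,\mathbb E|\hat X_\sigma|^2\le C\sum_k\mathbb E|\hat X^\circ_{k\ell}|^2$ to $\mathcal D$. Thus $\mathcal D\le C\eta^4L$. Lemma 3.6(b) also gives $\mathbb E\int_0^Lq(\theta)\,dt\le(\omega_1+1)L$, so $\mathcal J\le CL$.

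The integrals of $s^\circ$ over the blocks are bounded and i.i.d., with mean within $\eta^4\ell$ of $\omega\ell$. By Doob's inequality, the largest left side of (T1) has expectation at most $\eta^4L+C_\eta\sqrt N$. The largest left side of (T2) is at most
$$
\mathcal E+\int_0^\sigma|\theta^\top Q(\hat z-\theta)|\,dt ,
$$
whose expectation is at most $C\eta^4L+C\sqrt{L\mathcal D}\le C\eta^2L$. For large $N$, Markov's inequality bounds the probability of failure by $C\eta$. Hence $\mathcal O\le C\eta L$. ∎

*Proof of Theorem 3.5.* For $j\ge2$, choose a pattern for $\eta_j=1/j$. Let $D_j\ge1$ bound $h$ on the devices of this pattern and at $0$. Let it also bound $\sup_t\mathbb E|X_t|^2$ for all controls no larger than the recommendations of patterns $2,\dots,j$. This is possible because $A$ is Hurwitz.

Choose the length $L_j$ of an epoch of type $j$ so that Lemma 3.7 applies and $D_j\le\eta_j^4L_j$. The rule $\pi$ runs $n_2$ epochs of type $2$, then $n_3$ of type $3$, and so on, where $n_jL_j\ge jD_{j+1}L_{j+1}$. The epoch in progress at time $T$ then has
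$$
D_jL_j=o(T).\tag{3.11}
$$
The obedient response is constructed interval by interval from $(\xi,W,W')$. By (3.11), it satisfies the growth condition.

Take any response with $J^R<\infty$. At an epoch end $T$, let $\mathcal J(T)$, $\mathcal O(T)$ and $\mathcal D(T)$ be the totals over all completed epochs. Since $\mathcal J(T)=O(T)$ and $\eta_j\to0$, summing (3.8) gives
$$
\mathcal J(T)\ge\omega_1T+(J_0-\omega_1)\mathcal O(T)+\tfrac12\mathcal D(T)-o(T).\tag{3.12}
$$
As $\omega_1\le J_0$, this proves item 1.

For the obedient response, Lemma 3.7 bounds the left side of (3.9) by $C\eta_jL_j$. So $\langle\Phi\rangle_T\to\omega$ along epoch ends. Since $q\ge0$, (3.11) then gives $J^R=\omega_1$.

If $\omega_1<J_0$ and a response is in $\mathrm{BR}_\varepsilon(\pi)$, then (3.12) gives $\mathcal O(T)+\mathcal D(T)\le C\varepsilon T+o(T)$. Summing (3.9) and using Cauchy-Schwarz proves the bound in item 3 along epoch ends.

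It remains to treat times inside an epoch $[T,T']$. If $J^R\le\omega_1+\varepsilon$, then (3.11) and (3.12) give $\mathcal J(T')-\mathcal J(T)\le\varepsilon T+o(T)$. Hence
$$
\mathbb E\int_T^{T'}|\Phi|\,dt\le C\big(D_jL_j+\mathcal J(T')-\mathcal J(T)\big)\le C\varepsilon T+o(T).
$$
This completes item 3 and, with $\varepsilon=0$, item 2. ∎

### 3.2 The Receivers' ergodic mean-field game

As in ABCC, let $c$, $F_1$ and $F_2$ depend on the population mean $m$ and covariance $w$. The Sender applies the same rule to each Receiver's own messages. An *equilibrium* is a pair $(m,w)$ together with a best response in the corresponding model such that, in the original coordinates,
$$
\langle X\rangle_T\to m,\qquad \langle XX^\top\rangle_T\to w+mm^\top.\tag{3.13}
$$
We use time averages because a dynamic rule need not produce a stationary law.

**Corollary 3.8.** *Suppose that Assumption 3.1 holds at $(m,w)$, and let $\bar J\in\mathbb R$. Some rule has an equilibrium at $(m,w)$ with $J^S\le\bar J$ if and only if some play satisfies (3.13), $J^R\le J_0(m,w)$ and $J^S\le\bar J$.*

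*Proof.* Necessity follows from (3.3). For sufficiency, take $\varphi=(x,xx^\top)$ and apply Theorem 3.5 to a limit point of $\langle\Phi\rangle_T$ along the given play. ∎

### 3.3 The Sender's problem

**Theorem 3.9.** *Under Assumption 3.1, $V^-=V^+=V$. Moreover, some rule has a best response with $J^S=V$.*

*Proof.* Take $\varphi$ empty. Since $q$ is positive definite and $h\ge0$, we have $\omega_1\ge0$ and $\omega_2\ge-C(1+\omega_1)$ on the closed set $\mathcal K$. Hence, for $\varepsilon\ge0$,
$$
V_\varepsilon:=\min\{\omega_2:\ \omega\in\mathcal K,\ \omega_1\le J_0+\varepsilon\}
$$
is attained, and $V_\varepsilon\to V_0$ as $\varepsilon\downarrow0$.

A play with finite costs has a limit point $\omega\le(J^R,J^S)$. Therefore $V\ge V_0$ and, by (3.3), $V^+\ge V^-\ge V_0$. Theorem 3.5, applied to a minimiser $\omega^*$ for $V_0$, gives a best response with $\langle\Phi\rangle_T\to\omega^*$. Thus $V=V^-=V_0$, and this value is attained. It remains to prove $V^+\le V$.

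Suppose that $K^*\ne0$. Cycle rapidly through $b^1,\dots,b^m$ and use $v=K^*\hat X$. By (3.6), Lemma 3.3(c) and $P_\Sigma\prec\bar P$, this play has a limit point $\omega'$ with $\omega'_1<J_0$. Use $\xi$ to select it with probability $\vartheta$, and the optimal play otherwise. This shows that $(1-\vartheta)\omega^*+\vartheta\omega'\in\mathcal K$. The first coordinate of this point is less than $J_0$, so item 3 of Theorem 3.5 gives $V^+\le(1-\vartheta)V+\vartheta\omega'_2$. Let $\vartheta\downarrow0$.

Suppose that $K^*=0$. By (3.6), any play with $J^R\le J_0+\varepsilon$ has $\limsup_T\langle|v|^2\rangle_T\le C\varepsilon$. Stability of $A$ and (3.2) then give, for $\varepsilon\le1$,
$$
J^S=\mathbb E\,g(\bar P^{1/2}\zeta,0)+\limsup_T\langle h(b)\rangle_T+O(\sqrt\varepsilon).
$$
Using constant rules, we obtain $V^+\le\mathbb E\,g(\bar P^{1/2}\zeta,0)+\inf h\le V$. ∎

**Remark 3.10.** The Sender would gain nothing by observing $v$ or by concealing $\xi$. The outcome would still be a play, and the Receiver could still secure $J_0$.

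Now let $g(z)=z^\top G_2z+G_1^\top z+G_0$, with $G_2$ symmetric and of any sign. We work in the coordinates of Section 3.1.1. Put $\mathsf A=(A\ \ B)$ and $\mathsf T=(\mathbf 1\ \ 0)$, and let
$$
\mathcal C=\overline{\operatorname{conv}}\,\{(b^\top b,\chi):\ b\in\mathcal B,\ \chi\ge h(b)\}.
$$

**Theorem 3.11.** *Under Assumption 3.1 and for quadratic $g$, the value $V$ is the infimum of*
$$
\operatorname{Tr}(G_2\Gamma)+G_1^\top\mu+G_0+\chi
$$
*over $\mu\in\mathbb R^{n+r}$, symmetric $\Gamma$, $\Pi\succ0$ and $(S,\chi)\in\mathcal C$, subject to*
$$
\mathsf A\mu=0,\qquad \mathsf A\Gamma\mathsf T^\top+\mathsf T\Gamma\mathsf A^\top+\mathbf 1=0,\qquad \operatorname{Tr}(Q\Gamma)\le J_0,\tag{3.14}
$$
$$
\mu\mu^\top+\mathsf T^\top\Pi^{-1}\mathsf T\preceq\Gamma,\qquad \Pi A+A^\top\Pi+\Pi^2\preceq S.\tag{3.15}
$$

By Schur complements, (3.15) is a pair of linear matrix inequalities. The program is therefore convex. It is a semidefinite program when, for example, $\mathcal B$ is finite.

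*Proof.* Consider the reference point
$$
\mu=0,\quad \Gamma=\mathsf T^\top\bar P\,\mathsf T,\quad \Pi=P_{\Sigma/2}^{-1},\quad S=\Sigma,\quad \chi=\tfrac1m\textstyle\sum_ih(b^i).
$$
It satisfies (3.14). It satisfies (3.15) with slacks $\epsilon_0\mathsf T^\top\mathsf T$ and $\epsilon_0\mathbf 1$, for some $\epsilon_0>0$. The left sides of (3.15) are matrix convex, so mixing with this point creates slack of the same kind.

*The infimum is at most $V$.* Take a play attaining $V$. Average
$$
z,\quad zz^\top,\quad P,\quad P^{-1},\quad b^\top b,\quad h(b)
$$
in expectation and over $[1,T]$. Call the results $\mu_T,\Gamma_T,\tilde P_T,\Pi_T,S_T,\chi_T$. Then $(S_T,\chi_T)\in\mathcal C$. Along a subsequence, the first three converge to $\mu,\Gamma,\tilde P$.

Itô's formula for $X$ and $XX^\top$, the growth condition and $J^R\le J_0$ give (3.14). Conditioning and Jensen's inequality give
$$
\Gamma\succeq\mu\mu^\top+\mathsf T^\top\tilde P\,\mathsf T,\qquad \Pi_T^{-1}\preceq\tilde P_T=\tilde P+o(1).
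$$
By (3.5),
$$
\tfrac{d}{dt}P^{-1}=-P^{-1}A-A^\top P^{-1}-P^{-2}+b^\top b .
$$
Average this equation, drop the positive terminal term, and use Jensen's inequality and Lemma 3.3(a):
$$
\Pi_TA+A^\top\Pi_T+\Pi_T^2\preceq S_T+\frac{K_0}{T-1}\mathbf 1 .
$$
So, for fixed $0<\vartheta<1$ and large $T$, mixing $(\mu,\Gamma,\Pi_T,S_T,\chi_T)$ with weight $\vartheta$ on the reference point gives a feasible point. Its objective is at most $V+C\vartheta+o(1)$.

*The infimum is at least $V$.* Take a feasible point and mix it slightly with the reference point. Then $S\succ0$, and the second inequality in (3.15) is strict. At an arbitrarily small cost in the objective, we may therefore assume that $(S,\chi)$ is a finite convex combination of pairs $(b^\top b,h(b))$.

The second inequality in (3.15) says that $\Pi^{-1}$ is a constant supersolution of (3.5) with $b^\top b=S$. Comparison with the solution started at $0$ gives $\Pi^{-1}\succeq P_S$. Hence
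$$
\hat\Gamma:=\Gamma-\mu\mu^\top-\mathsf T^\top P_S\mathsf T\succeq0 .
$$
By (3.14), its blocks satisfy
$$
A\hat\Gamma_{xx}+B\hat\Gamma_{vx}+(A\hat\Gamma_{xx}+B\hat\Gamma_{vx})^\top+P_SSP_S=0.\tag{3.16}
$$
If $\hat\Gamma_{xx}x=0$, then $\hat\Gamma_{vx}x=0$, and (3.16) forces $x=0$. So we can set $K=\hat\Gamma_{vx}\hat\Gamma_{xx}^{-1}$. By (3.16) and Lyapunov's theorem, $A+BK$ is Hurwitz. Also $\Xi:=\hat\Gamma_{vv}-K\hat\Gamma_{xx}K^\top\succeq0$.

Choose a bounded $1$-periodic function $\mathsf d$ with mean zero such that $\mathsf d\mathsf d^\top$ has mean $\Xi$. Let $b$ cycle with period $\Delta$ through the devices of the convex combination, in the given proportions. Let
$$
v_t=\mu_v+K(\hat X_t-\mu_x)+\mathsf d(t/\Delta).
$$
This defines a play with bounded second moments, and $\limsup_t|\mathbb E\hat X_t-\mu_x|=O(\Delta)$.

By (3.5), the long-run averages of $Pb^\top bP$ and $AP+PA^\top+\mathbf 1$ agree. By Lemma 3.3(c), they tend to $P_SSP_S$ as $\Delta\to0$. Averaging the Lyapunov equation for $\operatorname{Cov}(\hat X_t)$ and comparing with (3.16) shows that its long-run average tends to $\hat\Gamma_{xx}$.

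The long-run moments of $z$ therefore tend to $(\mu,\Gamma)$, and the average of $h(b)$ is $\chi$. Since $\mathcal K$ is closed, it contains the pair formed by $\operatorname{Tr}(Q\Gamma)$ and the objective. Hence the objective is at least $V_0=V$. ∎

## 4 Application results

Return to Section 2. Let $\mathcal B=[0,\infty)$ and $h(b)=H(b^2)$, where $H\ge0$ is finite and convex with $H(0)=0$. Set
$$
\beta=\sqrt{\kappa^2+2\gamma(u_0+p_1)},\qquad m_\infty=\frac{(\kappa^2+2\gamma u_0)x^{\rm h}-\gamma p_0}{\beta^2},
$$
$$
\iota(b)=\Big(\frac{b}{\kappa+\sqrt{\kappa^2+b^2}}\Big)^2,\qquad w(b,\lambda)=\frac1{2\kappa}\Big(1-\iota(b)\frac{\lambda-\kappa}{\lambda}\Big).
$$
ABCC show that a constant meter gives mean $m_\infty$ and variance $w(b,\beta)$. With $k=g''/2$, their value is
$$
V_{\rm stat}=\inf_{b\ge0}\{g(m_\infty)+k\,w(b,\beta)+h(b)\}.
$$

**Proposition 4.1.** *For any quadratic $g(x)$,*
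$$
V=\inf\{g(m)+k\,w(b,\lambda)+h(b)\},
$$
*where the infimum is over $b>0$, $\lambda>0$ and $m\in\mathbb R$ such that*
$$
2\kappa\beta^2(m-m_\infty)^2\le\iota(b)\,\frac{(\lambda-\kappa)(\beta^2-\kappa\lambda)}{\lambda}.\tag{4.1}
$$
*For each such triple, some rule has a best response with long-run mean $m$ and variance $w(b,\lambda)$, in the sense of (3.13). If $H$ is unbounded and $g'(m_\infty)\ne0$, then $V<V_{\rm stat}$.*

*Proof.* Here $\bar x=m_\infty$, and $\mathcal C$ is the epigraph of $H$. By the proof of Theorem 3.11, it suffices to consider $S=b^2>0$. The feasible moments are then described by the mean $m$, the rate $\lambda=\kappa-K>0$, and $\Xi\ge0$. The last raises the Receiver's cost and does not affect the Sender's, so we take $\Xi=0$.

We have $b^2P_S^2=1-2\kappa P_S=\iota(b)$, and (3.16) gives $\hat\Gamma_{xx}=\iota(b)/(2\lambda)$. The variance of $X$ is thus $w(b,\lambda)$. The Receiver's cost minus $J_0$ is
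$$
\frac{\beta^2}{2\gamma}(m-m_\infty)^2+\frac{\beta^2-\kappa^2}{2\gamma}\Big(w(b,\lambda)-\frac1{2\kappa}\Big)+\frac{(\lambda-\kappa)^2\iota(b)}{4\gamma\lambda}.
$$
This is non-positive exactly when (4.1) holds, which proves the formula. A constant device and an affine feedback realise these moments, and Theorem 3.5 with $\varphi=(x,x^2)$ implements them.

At $\lambda=\beta$, condition (4.1) reads
$$
|m-m_\infty|\le\frac{\beta-\kappa}{\beta}\sqrt{\frac{\iota(b)}{2\kappa}}.\tag{4.2}
$$
If $H$ is unbounded, $V_{\rm stat}$ is attained at some $b^*$. If $b^*>0$, a small shift of $m$ lowers the cost. If $b^*=0$, take $b$ small. Then (4.2) permits a gain of order $b$, while $h(b)$ and the change in variance are $O(b^2)$. ∎

Two comparisons with constant meters follow.

**Mean consumption.** When $g_1=p_1$, ABCC find that a constant meter is of no use to the producer. With a dynamic meter, the right side of (4.1) is largest at $\lambda=\beta$, so her gain is
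$$
V_{\rm stat}-V=\sup_{b>0}\Big\{|g_0-p_0|\,\frac{\beta-\kappa}{\beta}\sqrt{\frac{\iota(b)}{2\kappa}}-h(b)\Big\}.
$$
This is positive whenever $g_0\ne p_0$. A weak meter is worth an amount of order $b^2$ to the consumer. His loss from changing his mean is quadratic, so he accepts a change of order $b$ in order to keep the meter.

**Variance.** Condition (4.1) allows exactly the rates $\kappa\le\lambda\le\beta^2/\kappa$. Applying the proposition with $H=0$ and $g(x)=(x-m')^2$, for arbitrary $m'$, shows that the infimum of the attainable variances is $\kappa/(2\beta^2)$. With constant meters it is $1/(2\beta)$. For the parameters of ABCC's illustration ($\kappa=0.5$, $\gamma=1$, $u_0=p_1=100$), the first is about forty times smaller than the second.

## 5 Conclusion

Under Assumption 3.1, a device that ignores past messages leaves the Receiver's feedback unchanged. A device that reads them can produce any feasible long-run outcome that he weakly prefers to silence. This determines the Sender's value, and reduces it to a convex program when her cost is quadratic.

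Our proofs use long review periods and give no rate of convergence. The discounted game remains open, as does the case in which some directions of the state are hidden from every device.

## Appendix A. Proofs of the technical lemmas

### A.1 Proof of Lemma 3.3

Write $S_t=b_t^\top b_t$ and $D=P-P'$.

(a) Equation (3.5) reads $\dot P=\tilde AP+P\tilde A^\top+\mathbf 1$, with $\tilde A=A-\frac12PS$. Variation of constants gives $P_t\succ0$ for $t>0$. Next,
$$
\tfrac{d}{dt}(\bar P-P)=A(\bar P-P)+(\bar P-P)A^\top+PSP,
$$
so $P\preceq\bar P$. The same holds for $P'$. The corresponding matrix $\tilde A$ is then bounded on $[0,1]$ in terms of the bound on $b$, which bounds $P'_1$ from below. Finally, $\dot D=\check AD+D\check A^\top$ with $\check A=A-\frac12(P+P')S$. Hence $D\succeq0$.

(b) Let $\Pi=(P')^{-1}$. Direct differentiation gives
$$
\tfrac{d}{dt}\operatorname{Tr}(\Pi D)=-\operatorname{Tr}(\Pi^2D)-\operatorname{Tr}(SD)-\operatorname{Tr}(\Pi DSD).
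$$
Since $\Pi\succeq\bar P^{-1}\succeq c_0\mathbf 1$ for some $c_0>0$, it follows that
$$
\int_1^\infty\big(c_0^2\operatorname{Tr}D+c_0|Db^\top|^2\big)\,dt\le\operatorname{Tr}(\Pi_1D_1).
$$
Part (a) bounds the right side, and also the integral over $[0,1]$.

(c) On any window of length $\ell$, let $P'$ and $P''$ start from $0$, using the cycling device and the constant matrix $S^{1/2}$ respectively. By (b), the integrals of $|P-P'|$ and $|P_S-P''|$ over the window are bounded independently of $\ell$ and $\Delta$. The primitive of $b^\top b-S$ is $O(\Delta)$. Integration by parts and Gronwall's lemma therefore give $\sup|P'-P''|\le C_\ell\Delta$, uniformly over windows. Let $\Delta\to0$ and then $\ell\to\infty$. ∎

### A.2 Proof of Lemma 3.6

Let $\delta'>0$ be a sufficiently small multiple of $\delta$.

*Step 1: a long piece of play.* By the definition of $\mathcal K$, there are a play and arbitrarily large $\ell$ with $|\langle\Phi\rangle_\ell-\omega|\le\delta'$. Let $\bar b$ bound its device on $[0,1]$ and all the $b^i$. Let $K_0$ be the corresponding constant of Lemma 3.3. By the growth condition, we can choose $\ell>1$ so that
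$$
K_0+|x_0|^2+\mathbb E|X_\ell|^2\le\delta'\ell,\qquad |e^{A\ell}|^2\le\tfrac18 .
$$

*Step 2: approximation.* Approximate $(b,h(b),\hat z)$ in $L^2([0,\ell]\times\Omega)$ by an adapted step process, with finitely many values, on a deterministic partition $(t_i)$. Project its first two components on a fine finite net of the range of $(b,h(b))$, separately on $[0,1]$ and on $[1,\ell]$. They then consist of a device in $\mathcal B$ and its cost, and the bound $\bar b$ still holds on $[0,1]$.

Convolve the third component with a narrow smooth kernel that uses only past values. Multiply it by a smooth cutoff vanishing near $0$ and $\ell$. Call the result $\theta$. This fixes $\psi$ and the bounds on $\psi$ and $\dot\psi$.

*Step 3: inspections.* Divide $[0,\ell]$ into cells of length $\Delta$. In each cell, overwrite the device by $b^1,\dots,b^m$, each for a time $\epsilon\Delta/m$. Set $a=\epsilon^{-1}\Sigma^{-1}(b^i)^\top$ during the inspection that uses $b^i$, and $a=0$ elsewhere.

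The integral of $ab$ over each cell is $\Delta\mathbf 1$, and that of $|ab|$ is at most $C\Delta$. Hence $|R|\le C\Delta$. The device has changed only on a time set of measure $\epsilon\ell$, so its $L^2$ change, and that of its cost, are small with $\epsilon$. Choose $\epsilon$ small, and then $\Delta$ small enough for the second bound in (a). The first bound in (a) follows from Lemma 3.3(b).

Let $(\hat X',P')$ solve (3.4)–(3.5) from $(x_0,0)$, with the new device, the control $\nu$ and the same innovation. By Gronwall's lemma and the Itô isometry, this pair approaches the original filter in mean square, uniformly on $[0,\ell]$, as the approximations improve. Using (3.7), we can thus arrange that
$$
\Big|\mathbb E\int_0^\ell s\,dt-\omega\ell\Big|\le2\delta'\ell,\qquad \mathbb E\int_0^\ell|\hat X'-y|^2dt\le\delta'\ell,\qquad \mathbb E|\hat X'_\ell|^2\le2\delta'\ell.\tag{A.1}
$$

*Step 4: representation as a pattern.* Let $\chi_i$ be the value of the step process on $[t_i,t_{i+1})$. Given an input $(U,I)$, extract independent uniform variables from $U$. Use the $i$-th one to sample $\chi_i$ from its conditional law given $(I_{\cdot\wedge t_i},\chi_0,\dots,\chi_{i-1})$.

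In the original play, the increments of $I$ after $t_i$ are independent of $\mathcal F_{t_i}$. By induction, the sampling reproduces the joint law of $I$ and all the $\chi_i$. Together with the deterministic operations of Steps 2 and 3, it defines a pattern satisfying (A.1).

*Step 5: other initial conditions.* For $\hat X$ as in (b),
$$
\hat X_t-\hat X'_t=e^{At}(\hat X_0-x_0)+\int_0^te^{A(t-u)}(P_u-P'_u)b_u^\top dI_u .
$$
By Lemma 3.3(b) and stability of $A$, the second moment of the stochastic integral is at most $CK_0$, both at $t=\ell$ and after integration over $[0,\ell]$. Combining this with (A.1) and Step 1 gives
$$
\mathbb E\int_0^\ell|\hat X-y|^2dt\le C\delta'\ell+C\,\mathbb E|\hat X_0|^2,\qquad \mathbb E|\hat X_\ell|^2\le C\delta'\ell+\tfrac12\mathbb E|\hat X_0|^2,
$$
where $C$ depends only on $A$. This proves (b). ∎
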